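\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\CL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Stabilizer Entropies from Affine Pauli Samples\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansen and Li recently observed that the expectation values of an $n$-qubit state on a random affine family of $2^n$ Pauli matrices can all be computed in nearly linear time. We ask what such a sample reveals about the Pauli matrices outside it. It turns out to be a hash table for the entire Pauli spectrum.

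We use this to approximate the stabilizer R\'enyi entropies of an arbitrary state vector. For each fixed order $\alpha>0$, $\alpha\neq1$, our algorithm runs in time $\tilde O(2^n)$ and has error $2^{-\Omega(n)}$. The runtime is optimal up to polylogarithmic factors in the dimension, and the best previous worst-case bound was $O(n4^n)$, even for constant error. For order two, or equivalently the Gowers $U^3$ norm, we also give a closed-form estimator that reaches error $\eps$ in time $O(n2^n/\eps)$. Finally, for a state with nearly maximal entropy of order two, we locate every Pauli expectation value of magnitude at least $2^{-n/4}$ in nearly linear time.
\end{abstract}

\section{Introduction}

A basic way to describe an $n$-qubit state is through its \emph{Pauli spectrum}, the list of its $4^n$ squared Pauli expectation values. The moments of this list define the \emph{stabilizer R\'enyi entropies}~\cite{LOH22}, which quantify how far the state is from a stabilizer state. They are monotones for magic at integer orders $\alpha\ge2$~\cite{LB24}, and they are widely used in numerical studies of many-body systems. In such studies one often holds the full state vector, so the obstacle is purely computational: the spectrum is quadratically longer than the vector that determines it.

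Concretely, we are given the $2^n$ amplitudes of a unit vector $\ket\psi$. With $\sigma_a$ ranging over the Pauli matrices and $\sigma_0=I$, write
\[
p(a)=|\bra\psi\sigma_a\ket\psi|^2,\qquad F_\alpha=\sum_a p(a)^\alpha,\qquad F^*_\alpha=\sum_{a\neq0}p(a)^\alpha .
\]
The entropy of order $\alpha\ne1$ is $M_\alpha=\frac1{1-\alpha}\log_2(F_\alpha/2^n)$, so an additive approximation of $M_\alpha$ amounts to a relative approximation of $F_\alpha$. For $\alpha>2$ the identity dominates $F_\alpha$ on typical states, and one also studies the \emph{filtered} entropy, which is defined from $F^*_\alpha$~\cite{TDS25}.

Three recent works compute these moments exactly in time $O(n4^n)$~\cite{HLLZ26,XR26,SVG26}. They split the Pauli matrices into $2^n$ families and apply a fast Walsh--Hadamard transform to each. Monte Carlo versions visit only a few families~\cite{XR26,SVG26}. These do well on benchmarks, but to our knowledge have no subquadratic worst-case guarantee, and the difficulty is easy to see. Append $\ket0$ to a Haar random state and apply a random Clifford unitary. Then $F_2$ is typically close to $8$, and one unit of it comes from a single hidden stabilizer, which a few families will almost surely miss.

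Independently of this literature, Hansen and Li~\cite{HL26} introduced \emph{affine Pauli sampling} to obtain a nearly linear time algorithm for quantum PCA. They draw a random symmetric matrix $A$ and a random vector $c$ over $\F_2$, and evaluate all $2^n$ Pauli matrices $\sigma_{x,Ax+c}$ at once. In their analysis the sample stands in for independent draws: its points are pairwise independent, and one averages over them. This use suggests that the sample is blind to the hidden stabilizer above. We ask whether that is so.
\begin{center}
{\it What does an affine Pauli sample reveal about the Pauli matrices it misses?}
\end{center}

We show that a few affine samples locate every large entry of the spectrum, whether or not they contain it. Together with a way of reading affine samples in sublinear time, this removes the quadratic cost of the entropies. Throughout, $\tilde O$ hides factors polynomial in $n$ and constants depending on $\alpha$.

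\begin{theorem}\label{thm:main}
Fix $\alpha>0$ and let $\gamma=\min(\alpha,1)/(\alpha+1)$. There is a randomized algorithm which, given the amplitudes of any $n$-qubit pure state and $\eps\in(0,1)$, estimates $F_\alpha$ to relative error $\eps$ with probability at least $3/4$, in time
\[
\tilde O\left(2^n+\frac{2^{(1-\gamma)n}}{\eps^2}\right).
\]
For $\alpha\geq2$, the same guarantee holds for $F_\alpha^*$ in time $\tilde O\big(2^n+2^{(2-\frac4{\alpha+1})n}/\eps^2\big)$.
\end{theorem}

Nearly linear time therefore suffices for error $2^{-\gamma n/2}$, which is $2^{-n/6}$ when $\alpha=2$. At constant error, the filtered entropies take nearly linear time up to order three, and subquadratic time at every order. Taking a median of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$.

The term $2^n$ is necessary. For uniformly random $y$, an algorithm that reads $o(2^n)$ amplitudes almost always sees only zeros, both on $\ket y$ and on $(\ket y+e^{i\pi/4}\ket{y+e_1})/\sqrt2$. The entropies of these two states differ by a constant. We do not know whether the exponent $\gamma$ is optimal.

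For order two there is a much simpler estimator, with no hidden polynomial factors. It also applies to a mixed state $\rho=UU^\dagger$ given by a factor $U\in\C^{2^n\times k}$, for which we set $p(a)=|\tr(\rho\sigma_a)|^2$.

\begin{theorem}\label{thm:two}
Let $U\in\C^{2^n\times k}$ be arbitrary, and let $R\le2^n$ be a power of two. In time $O(nk^22^nR)$, Algorithm~\ref{alg:two} returns an unbiased estimate of $F_2$ with variance at most $F_2^2/R^2$.
\end{theorem}

The error here decays like $1/R$, rather than at the Monte Carlo rate $1/\sqrt R$. A pure state thus costs $O(n2^n/\eps)$, which improves on exact computation whenever $\eps\gg2^{-n}$. If the single column of $U$ is a function $g:\F_2^n\to\C$, then $2^{-5n}F_2$ is the eighth power of its Gowers $U^3$ norm. So this norm, too, has a relative approximation in nearly linear time, however small it is.

Our last result finds the large entries themselves.

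\begin{theorem}\label{thm:list}
There is a randomized algorithm which, given a state $\rho=UU^\dagger$ with $U\in\C^{2^n\times k}$ and $\tau\in(0,1]$, does the following with probability at least $3/4$. It outputs a list that contains every $a$ with $|\tr(\rho\sigma_a)|\ge\tau$ and no $a$ with $|\tr(\rho\sigma_a)|<\tau/\sqrt2$, in time
\[
\tilde O\left(k^2\left(2^n+\min\left\{\frac{2^n}{\tau^2},\frac{F_2}{\tau^4}\right\}\right)\right).
\]
\end{theorem}

For pure states, the bound $2^n/\tau^2$ also follows by running the Goldreich--Levin algorithm on each of the $2^n$ families. The bound $F_2/\tau^4$ is the new one. When $F_2=O(1)$, as in the example above, it gives nearly linear time down to $\tau=2^{-n/4}$, where $2^n/\tau^2=2^{3n/2}$.

\subsection{Our Techniques}

Let $d=2^n$, and suppose for now that the state is pure. Our starting point is the known fact that the Pauli spectrum is its own Fourier transform:
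\[
p(a)=\frac1d\sum_b(-1)^{[a,b]}p(b),
\]
where $[a,b]$ records whether $\sigma_a$ and $\sigma_b$ anticommute. A spike in $p$ is therefore also a wave running through all of $p$. A sample that misses the spike still sees the wave. More precisely, the Walsh--Hadamard transform of an affine sample is a table of $d$ buckets, each holding a signed sum of the entries of $p$ that hash to it. Standard sparse recovery applied to these tables gives Theorem~\ref{thm:list}.

For Theorem~\ref{thm:two} we need not decode the tables. Take $R$ parallel affine samples, and use their table to form an unbiased guess $\bar p(a)$ of every entry. Each guess has variance at most $F_2/(dR)$. Now split
\[
F_2=\sum_a p(a)\bar p(a)+\sum_a p(a)\big(p(a)-\bar p(a)\big).
\]
By Parseval's identity, the first sum can be computed exactly from the sample already taken. We estimate the second from a fresh sample, which multiplies its squared $\ell_2$ norm by $d/R$ to give the variance. The factors of $d$ cancel, leaving $F_2^2/R^2$.

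\subsubsection{Three Ranges of the Spectrum}

Other moments have no Parseval identity, so we divide the spectrum by magnitude. Large entries are recovered individually from the tables. Small entries can only matter if they are numerous, so a plain average over an affine sample handles them. This leaves a middle range, too faint for the tables and too rare for the average. At $\alpha=2$, the typical example consists of $d$ entries of size $d^{-1/2}$.

To treat it, we use that the expectation values along one affine sample are, up to phases, the Walsh--Hadamard transform of a vector whose entries can be read in constant time. Sparse recovery thus approximates all of them to accuracy $2^{-j/2}$ in time about $2^j$, rather than $d$. For a fixed $A$, the $d$ shifts $c$ partition the Pauli matrices. We read a $2^{-j}$ fraction of the shifts at accuracy $2^{-j/2}$, for every $j$, and telescope the results. Each level costs $\tilde O(d)$. Once the large and small entries have been removed, the relative variance of the telescoping sum is exponentially small.

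\subsection{Related Work}

Affine samples, their pairwise independence and their fast evaluation are taken from Hansen and Li~\cite{HL26}, whose PCA algorithm extends the pure state tomography of Grewal et al.~\cite{GGHSS26}. The closest results on our problem are the exact algorithms of Huang et al.~\cite{HLLZ26}, Xiao and Ryu~\cite{XR26}, and Sierant et al.~\cite{SVG26}. Xiao and Ryu also average over random families after a Clifford change of basis, which is essentially our treatment of the small entries. Sierant et al.\ sample families by Markov chains and use thermodynamic integration. Faster methods exist for structured inputs such as matrix product states~\cite{HP23,LC23}. A separate line of work estimates the entropies or the large Pauli coefficients from physical copies of the state~\cite{HLK24,CCBFB26}.

Several of our tools are classical. The Fourier duality of the spectrum underlies the quantum MacWilliams identity~\cite{SL97} and the analysis of Bell difference sampling~\cite{GNW21}; in radar it is known as Sussman's identity~\cite{Sus62}. Lemma~\ref{lem:sparse} is a standard combination of the Goldreich--Levin algorithm~\cite{GL89} with CountSketch~\cite{CCF04}; see also~\cite{CI17}. Splitting a moment by magnitude and subsampling each range comes from streaming algorithms~\cite{IW05,KNPW11}, and the telescoping sum is multilevel Monte Carlo~\cite{Gil08}. The error of Algorithm~\ref{alg:two} is bilinear in two sampling errors, as for doubly robust estimators~\cite{RRZ94}. Our contribution is to turn affine samples into sketches of the whole spectrum, and to derive the three theorems from this.

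\section{Preliminaries}

We work in the real RAM model, with unit-cost operations on $O(n)$-bit words and unit-cost real powers. We assume $n\ge3$ and write $d=2^n$. The notation $\lesssim$ hides constants depending only on $\alpha$. The fast Walsh--Hadamard transform (FWHT) of a vector indexed by $\F_2^m$ takes time $O(m2^m)$.

Pauli matrices are indexed by the phase space $\V=\F_2^n\oplus\F_2^n$ through
\[
\sigma_{x,z}\ket y=i^{x\cdot z}(-1)^{z\cdot y}\ket{y+x},
\]
where the exponent of $i$ is computed over the integers. With $[(x,z),(x',z')]=x\cdot z'+z\cdot x'$, they satisfy $\sigma_a\sigma_b=(-1)^{[a,b]}\sigma_b\sigma_a$. For $f:\V\to\R$ let
\[
\hat f(a)=\frac1d\sum_{b\in\V}(-1)^{[a,b]}f(b).
\]
This transform is its own inverse and preserves $\sum_af(a)^2$.

For $U\in\C^{d\times k}$ and $\rho=UU^\dagger$, we take the trace and the Frobenius norm of the projected Pauli matrices:
\[
p(a)=|\tr(U^\dagger\sigma_aU)|^2,\qquad q(a)=\|U^\dagger\sigma_aU\|_F^2=\tr(\rho\sigma_a\rho\sigma_a).
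\]
When $k=1$, the two functions coincide.

\begin{fact}[\cite{SL97,GNW21}]\label{fact:dual}
We have $q=\hat p$, and hence $p=\hat q$.
\end{fact}

Indeed, $\sigma_a\rho\sigma_a=\frac1d\sum_b(-1)^{[a,b]}\tr(\rho\sigma_b)\sigma_b$, and it remains to take the trace against $\rho$. Setting $a=0$ shows that $F_1=d\tr(\rho^2)$.

For a pure state we have $p\le1$, $p(0)=1$ and $F_1^*=d-1$. By monotonicity and Jensen's inequality,
\begin{equation}\label{eq:lower}
F^*_\alpha\ge d-1\quad(\alpha\le1),\qquad F_\alpha^*\ge(d^2-1)(d+1)^{-\alpha}\gtrsim d^{2-\alpha}\quad(\alpha\ge1).
\end{equation}
In particular $F_2^*\ge1/3$, so $F_2\le4F_2^*$. H\"older's inequality between the exponents $1$ and $\alpha$ gives
\begin{equation}\label{eq:holder}
(F_2^*)^{\alpha-1}\le d^{\alpha-2}F^*_\alpha\qquad(\alpha\ge2).
\end{equation}

\section{Fast Sketching of the Pauli Spectrum}

This section develops affine samples as sketches, and proves Theorems~\ref{thm:two} and~\ref{thm:list}. Both are subroutines of the full algorithm.

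\subsection{Affine Samples as Hash Tables}

Let $R=2^t$. To draw an \emph{affine sample of width $R$}, choose independently and uniformly a symmetric matrix $A\in\F_2^{n\times n}$, a matrix $G\in\F_2^{n\times t}$ and a vector $c\in\F_2^n$. For $u=(x,s)\in\F_2^n\oplus\F_2^t$ set
\[
\phi_0(u)=(x,Ax+Gs),\qquad \phi(u)=\phi_0(u)+(0,c).
\]
For $f:\V\to\R$, the associated sample sum is
\[
S_\phi(f)=\frac dR\sum_uf(\phi(u)).
\]
Width one is the sample of~\cite{HL26}, and the next two lemmas are theirs in slightly different form.

We will use repeatedly that $Ax$ is uniform for fixed $x\neq0$. To see this, suppose $x_j=1$. The linear map $A\mapsto Ax$ sends $e_je_j^\top$ to $e_j$, and sends $e_le_j^\top+e_je_l^\top$ to $e_l+x_le_j$ for $l\ne j$. It is therefore onto.

\begin{lemma}\label{lem:variance}
For every $f:\V\to\R$, we have $\E S_\phi(f)=\sum_af(a)$ and $\Var S_\phi(f)\le\frac dR\sum_af(a)^2$.
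\end{lemma}

\begin{proof}
Each vector $Ax+Gs+c$ is uniform, which gives the mean. For $(x,s)\ne(x',s')$, the difference $A(x+x')+G(s+s')$ is uniform and independent of $c$, so these vectors are pairwise independent. Hence
\[
\Var S_\phi(f)\le\frac{d^2}{R^2}\sum_{x,s}\frac1d\sum_zf(x,z)^2=\frac dR\sum_af(a)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:evaluate}
Given $U$ and a symmetric $A$, one can compute in time $O(nkd)$ a matrix $W\in\C^{d\times k}$, with rows $W_y$, such that $\|W\|_F=\|U\|_F$ and, for all $x$ and $c$,
\[
U^\dagger\sigma_{x,Ax+c}U=\omega_{x,c}\sum_y(-1)^{x\cdot y}\,W_{y+c}^\dagger W_y,\qquad|\omega_{x,c}|=1.
\]
Consequently $p$ and $q$ can be evaluated on an affine sample of width $R$ in time $O(nk^2dR)$, and on all of $\V$ in time $O(nk^2d^2)$.
\end{lemma}

\begin{proof}
Let $Q(y)=y^\top Ay\bmod4$, with all entries lifted to $\{0,1\}$. Since $A$ is symmetric,
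\[
Q(x+y)\equiv Q(x)+Q(y)+2x^\top Ay\pmod4 .
\]
This identity lets us tabulate $Q$ in time $O(nd)$. It also shows that $D=\operatorname{diag}(i^{Q(y)})$ conjugates $\sigma_{x,z}$ to $\sigma_{x,z+Ax}$, up to a phase. The Hadamard gate $H^{\otimes n}$ conjugates $\sigma_{x,c}$ to $\sigma_{c,x}$, up to a phase. Put $W=H^{\otimes n}DU$. Then $U^\dagger\sigma_{x,Ax+c}U$ equals $W^\dagger\sigma_{c,x}W$ up to a phase, which is the stated formula.

For a fixed shift, all $x$ are handled by $k^2$ calls to the FWHT. An affine sample of width $R$ involves $R$ shifts, and $d$ shifts cover $\V$.
\end{proof}

We now pass to the Fourier side. Associate with the sample the linear hash function
\[
h:\V\to\F_2^{n+t},\qquad h(x,z)=(Ax+z,\;G^\top x).
\]
Expanding both sides, and using the symmetry of $A$, one finds
\begin{equation}\label{eq:hash}
[a,\phi_0(u)]=h(a)\cdot u .
\end{equation}

\begin{lemma}\label{lem:table}
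For $a\neq0$ we have $\Pr[h(a)=0]\le1/(dR)$. For every $b\in\V$, the table
\[
T_b(\beta)=\sum_{a:\,h(a)=\beta}(-1)^{[a,b]}p(a),\qquad\beta\in\F_2^{n+t},
\]
satisfies $T_b(\beta)=\frac1R\sum_u(-1)^{\beta\cdot u}q(b+\phi_0(u))$. It can be computed in time $O((n+t)k^2dR)$.
\end{lemma}

\begin{proof}
Let $a=(x,z)\ne0$. If $x=0$ then $h(a)=(z,0)\neq0$. Otherwise $h(a)$ is uniform. Next, by Fact~\ref{fact:dual} and~\eqref{eq:hash},
\[
\frac1R\sum_u(-1)^{\beta\cdot u}q(b+\phi_0(u))=\frac1{dR}\sum_a(-1)^{[a,b]}p(a)\sum_u(-1)^{(\beta+h(a))\cdot u}=T_b(\beta).
\]
If $b=(x_0,z_0)$, the points $b+\phi_0(u)$ are those of the affine sample with shift $c=z_0+Ax_0$. We evaluate $q$ there by Lemma~\ref{lem:evaluate}, and finish with one FWHT.
\end{proof}

\subsection{The Second Moment}

Our estimator adds two sample sums and subtracts a cross term.

\begin{algorithm}[Second Moment Estimation]\label{alg:two}
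The input is $U$ and a width $R\le d$.
\begin{enumerate}
\item Draw independent affine samples $\phi,\phi'$ of width $R$. Evaluate $p$ on $\phi$ and $q$ on $\phi'$.
\item Let $h'$ be the hash function of $\phi'$, and build its table $T_b$ for $b=\phi'(0)$.
\item At each point $a$ of $\phi$, look up $\bar p(a)=(-1)^{[a,b]}T_b(h'(a))$.
\item Return $E_2=S_\phi(p^2)+S_{\phi'}(q^2)-S_\phi(p\bar p)$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Define $\bar p$ on all of $\V$ by the formula in step 3. By Lemma~\ref{lem:table} and~\eqref{eq:hash},
\begin{equation}\label{eq:pbar}
\bar p(a)=\frac1R\sum_u(-1)^{[a,\phi'(u)]}q(\phi'(u)).
\end{equation}
This is the sample sum $S_{\phi'}$ of the function $v\mapsto\frac1d(-1)^{[a,v]}q(v)$. By Lemma~\ref{lem:variance} its mean is $\hat q(a)=p(a)$, and
\[
\E\big(\bar p(a)-p(a)\big)^2\le\frac dR\cdot\frac1{d^2}\sum_vq(v)^2=\frac{F_2}{dR}.
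\]
Multiplying~\eqref{eq:pbar} by $p(a)$, summing over $a$, and using $\hat p=q$ gives $\sum_ap(a)\bar p(a)=S_{\phi'}(q^2)$. Therefore
\[
E_2=\sum_ap(a)\bar p(a)+S_\phi\big(p\cdot(p-\bar p)\big).
\]
Condition on $\phi'$ and apply Lemma~\ref{lem:variance} to $\phi$. The conditional mean of $E_2$ is exactly $F_2$. Averaging the conditional variance over $\phi'$ then yields
\[
\E(E_2-F_2)^2\le\frac dR\sum_ap(a)^2\,\E\big(p(a)-\bar p(a)\big)^2\le\frac{F_2^2}{R^2}.
\]
The runtime follows from Lemmas~\ref{lem:evaluate} and~\ref{lem:table}, since $t\le n$ and each lookup takes $O(n)$ word operations.
\end{proof}

In what follows, $\bar F$ denotes twice the output of Algorithm~\ref{alg:two} at width $8$. By Chebyshev's inequality,
\begin{equation}\label{eq:rough}
\Pr[F_2\le\bar F\le3F_2]\ge15/16 .
\end{equation}

\subsection{Recovering the Large Entries}

We state sparse recovery in a general form, since we will apply it both to the whole spectrum and to a single affine sample. Let $f:\F_2^m\to\C$. We say that we have \emph{table access to $f$ at size $2^\ell$} if we can do two things. First, we can draw a linear map $h:\F_2^m\to\F_2^\ell$ with $\Pr[h(a)=0]\le2^{-\ell}$ for all $a\neq0$. Second, for any $v\in\F_2^m$ we can compute the table
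\[
T_{h,v}(\beta)=\sum_{a:\,h(a)=\beta}(-1)^{a\cdot v}f(a).
\]

\begin{lemma}\label{lem:sparse}
Suppose we have table access to $f$ at size $2^\ell\ge64(m+1)B$. Using $O(m^2)$ tables and $2^\ell\poly(m,\ell)$ further time, one can compute a function $\tilde f$, supported on at most $3m2^\ell$ points, with the following property. If $\theta>0$ is any fixed number such that
\[
\sum_a\min(|f(a)|,\theta)^2\le B\theta^2,
\]
then $\|\tilde f-f\|_\infty\le\theta$ with probability at least $1-2^{-4m}$.
\end{lemma}

\begin{proof}
Fix $a$, draw $h$, and draw $v$ uniformly. Then $(-1)^{a\cdot v}T_{h,v}(h(a))=f(a)+\nu$, where
\[
\nu=\sum_{b\ne a:\,h(b)=h(a)}(-1)^{(a+b)\cdot v}f(b).
\]
Each $b\neq a$ with $|f(b)|>\theta$ appears in this sum with probability at most $2^{-\ell}$. By orthogonality of characters, the sum of the other terms has second moment at most $2^{-\ell}\sum_{|f(b)|\le\theta}|f(b)|^2$. A union bound and Chebyshev's inequality give
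\begin{equation}\label{eq:noise}
\Pr[|\nu|>\theta/4]\le\frac{16}{2^\ell\theta^2}\sum_b\min(|f(b)|,\theta)^2\le\frac1{4(m+1)} .
\end{equation}

We first collect candidates. In one round, draw $h$ and $v$, and build the tables at $v,v+e_1,\dots,v+e_m$. For each bucket $\beta$, record the string whose $j$-th bit is $1$ exactly when
\[
\operatorname{Re}\big(T_{h,v+e_j}(\beta)\,\overline{T_{h,v}(\beta)}\big)<0 .
\]
Suppose $|f(a)|>\theta$. By~\eqref{eq:noise}, with probability at least $3/4$ the errors $\nu_0,\dots,\nu_m$ in these $m+1$ tables all have modulus at most $\theta/4$. In bucket $h(a)$ the product above is $(-1)^{a_j}(f(a)+\nu_j)\overline{(f(a)+\nu_0)}$, and its real part then has sign $(-1)^{a_j}$. So $a$ is recorded. After $3m$ independent rounds, all such $a$ have been recorded, except with probability $2^m4^{-3m}=2^{-5m}$.

Now build $O(m)$ fresh, independent tables. For each candidate $a$, define $\tilde f(a)$ by taking medians of the real and imaginary parts of $(-1)^{a\cdot v}T_{h,v}(h(a))$. By~\eqref{eq:noise}, a Chernoff bound and a union bound, all these values are within $\theta$ of the truth, except with probability $2^{-6m}$. Set $\tilde f=0$ elsewhere.
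\end{proof}

\begin{lemma}\label{lem:sketch}
Given $U$ and $B\ge d$, one can compute in time $\tilde O(k^2B)$ a function $\tilde p:\V\to\R$, supported on $\tilde O(B)$ points, with the following property. If $\theta>0$ is any fixed number with $\sum_a\min(p(a),\theta)^2\le B\theta^2$, then $\|\tilde p-p\|_\infty\le\theta$ with probability at least $1-2^{-8n}$.
\end{lemma}

\begin{proof}
If $B\ge d^2$, compute $p$ exactly. Otherwise, note that every linear functional on $\V$ has the form $[\,\cdot\,,b]$. So Lemma~\ref{lem:table} provides table access to $p$ at size $dR$, for any power of two $R$. Apply Lemma~\ref{lem:sparse} with $m=2n$ and $dR=\Theta(nB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Compute $\bar F$ and condition on the event in~\eqref{eq:rough}. Let $\theta=\tau^2/4$ and $B=d+\min(d/\theta,\bar F/\theta^2)$. Since $F_1\le d$,
\[
\sum_a\min(p(a),\theta)^2\le\min(\theta d,F_2)\le B\theta^2 .
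\]
Apply Lemma~\ref{lem:sketch} and output $\{a:\tilde p(a)\ge3\tau^2/4\}$. On success, this set contains every $a$ with $p(a)\ge\tau^2$, and all of its elements have $p(a)\ge\tau^2/2$. The runtime is $\tilde O(k^2B)$.
\end{proof}

\section{Full Algorithm}

From here on the state is pure. We fix $\alpha>0$ and write $\bar\alpha=\max(\alpha,1)$.

\subsection{Multilevel Estimation}

Let $\CL\subset\V$ be a given set of excluded points, and let $\eta>0$ be a cutoff. The purpose of this subsection is to estimate
\[
\Phi=\sum_{a\notin\CL}\big(p(a)^\alpha-\eta^\alpha\big)_+ .
\]

For a symmetric matrix $A$, the sets $\Gamma_c=\{(x,Ax+c):x\in\F_2^n\}$ partition $\V$. Let $W\in\C^d$ be the unit vector from Lemma~\ref{lem:evaluate}, and put
\[
g_c(y)=\overline{W_{y+c}}\,W_y,\qquad f_c(x)=\sum_y(-1)^{x\cdot y}g_c(y).
\]
Then $|f_c(x)|^2=p(x,Ax+c)$. By Parseval's identity, the mass of $\Gamma_c$ is
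\[
\mu_c=\sum_x|f_c(x)|^2=d\sum_y|W_{y+c}|^2|W_y|^2 .
\]
One convolution computes all the $\mu_c$, and they sum to $d$.

We also have table access to each $f_c$ at every size. Take $h(x)=K^\top x$ for a uniform $K\in\F_2^{n\times\ell}$. Fourier inversion gives
\[
T_{h,v}(\beta)=\frac d{2^\ell}\sum_{s\in\F_2^\ell}(-1)^{\beta\cdot s}g_c(v+Ks),
\]
so a table needs only $2^\ell$ values of $g_c$ and one FWHT.

For $0\le j<n$, let $\theta_j=2^{-j/2}$. To \emph{read $\Gamma_c$ at level $j$}, apply Lemma~\ref{lem:sparse} to $f_c$ with $B=1+2^j\mu_c$, obtaining $\tilde f$, and set
\[
\lambda_j(x,Ax+c)=\big(|\tilde f(x)|-\theta_j\big)_+ .
\]
This takes time $\tilde O(1+2^j\mu_c)$. Since $\mu_c\le B\theta_j^2$, with probability at least $1-2^{-4n}$ we have
\begin{equation}\label{eq:read}
\sqrt{p(a)}-2\theta_j\le\lambda_j(a)\le\sqrt{p(a)}\qquad\text{for all }a\in\Gamma_c .
\end{equation}
To read $\Gamma_c$ at level $n$, compute $\lambda_n=\sqrt p$ exactly, in time $O(nd)$. At every level we record
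\[
Y_j(c)=\sum_{a\in\Gamma_c\setminus\CL}\big(\lambda_j(a)^{2\alpha}-\eta^\alpha\big)_+ .
\]
Only the support of $\lambda_j$ contributes to this sum, and $\sum_cY_n(c)=\Phi$.

\begin{algorithm}[Multilevel Estimation]\label{alg:mid}
The input is $\ket\psi$, the set $\CL$, the cutoff $\eta$, and a power of two $R$.
\begin{enumerate}
\item Draw a uniform symmetric matrix $A$. Compute $W$ and all the masses $\mu_c$.
\item For $j=1,\dots,n$, form $I_j\subseteq\F_2^n$ by keeping each $c$ independently with probability $r_j=\min(1,R2^{-j})$.
\item Reading each pair (shift, level) at most once, and only if it is needed, return
\[
E_{\mathrm{mid}}=\sum_cY_0(c)+\sum_{j=1}^n\frac1{r_j}\sum_{c\in I_j}\big(Y_j(c)-Y_{j-1}(c)\big).
\]
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:mid}
Let $\xi(a)=p(a)^{\alpha-1/2}$ if $a\notin\CL$ and $p(a)>\eta$, and let $\xi(a)=0$ otherwise. There is an event $\mathcal G$ of probability at least $1-n2^{-3n}$ such that
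\[
\E\big[\ind_{\mathcal G}(E_{\mathrm{mid}}-\Phi)^2\big]\le\frac{32\bar\alpha^2n}{R}\left(\sum_a\xi(a)^2+\frac1d\Big(\sum_a\xi(a)\Big)^2\right).
\]
\end{lemma}

\begin{proof}
For the analysis, imagine that every shift is read at every level before the sets $I_j$ are drawn. Let $\mathcal G$ be the event that~\eqref{eq:read} holds for all $c$ and all $j<n$. A union bound over these $nd$ readings gives the stated probability. Fix $A$ and readings for which $\mathcal G$ holds.

For $0\le\lambda\le w$ with $w>0$, the inequality $1-s^{2\alpha}\le2\bar\alpha(1-s)$ on $[0,1]$ implies
\[
0\le(w^{2\alpha}-\eta^\alpha)_+-(\lambda^{2\alpha}-\eta^\alpha)_+\le\ind\{w^2>\eta\}\cdot2\bar\alpha w^{2\alpha-1}(w-\lambda).
\]
Take $w=\sqrt{p(a)}$ and $\lambda=\lambda_j(a)$, and write $Z(c)=\sum_{a\in\Gamma_c}\xi(a)$. By~\eqref{eq:read}, for $j<n$,
\[
0\le Y_n(c)-Y_j(c)\le4\bar\alpha\theta_jZ(c).
\]
Hence $|Y_j(c)-Y_{j-1}(c)|\le4\bar\alpha\theta_{j-1}Z(c)$ for $1\le j\le n$.

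Over the choice of the sets $I_j$, the mean of $E_{\mathrm{mid}}$ telescopes to $\Phi$. Since $(1-r_j)/r_j\le2^j/R$, its variance is at most
\[
\sum_{j=1}^n\frac{2^j}R\cdot16\bar\alpha^2\,2^{1-j}\sum_cZ(c)^2=\frac{32\bar\alpha^2n}R\sum_cZ(c)^2 .
\]
Finally, we average over $A$. Distinct points $(x,z)$ and $(x',z')$ lie in a common $\Gamma_c$ exactly when $A(x+x')=z+z'$, which has probability at most $1/d$. So $\E\sum_cZ(c)^2\le\sum_a\xi(a)^2+\frac1d(\sum_a\xi(a))^2$.
\end{proof}

\begin{lemma}\label{lem:mid-time}
If $R\le2^{O(n)}$, Algorithm~\ref{alg:mid} runs in expected time $\tilde O(dR+|\CL|)$.
\end{lemma}

\begin{proof}
We sort $\CL$ once to support membership queries. Steps 1 and 2 take time $\tilde O(d)$. A given shift is read at level $j$ with probability at most $2R2^{-j}$. For $j<n$, reading every shift would cost $\tilde O(\sum_c(1+2^j\mu_c))=\tilde O(2^jd)$, and for $j=n$ it would cost $O(nd^2)=\tilde O(2^nd)$. Each level therefore has expected cost $\tilde O(dR)$.
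\end{proof}

\subsection{Full Algorithm}

We can now combine the three ranges. The algorithm estimates $F_\alpha^*$, and has a parameter $\kappa$ that we choose at the end.

\begin{algorithm}[Moment Estimation]\label{alg:full}
The input is $\ket\psi$, $\alpha$, $\eps\in(0,1)$ and $\kappa\ge\eps^2$. Each step uses fresh randomness.
\begin{enumerate}
\item If $\kappa/\eps^2\ge d$, compute $F^*_\alpha$ exactly and return it.
\item Compute $\bar F$ by Algorithm~\ref{alg:two}, and abort if $\bar F\le0$. Set
\[
\zeta=\sqrt{\frac{\bar F}{48\kappa d}},\qquad\eta=\frac1{\kappa d},\qquad B=\frac{3072\bar\alpha^2\kappa d}{\eps^2},
\]
and let $R$ be the least power of two that is at least $1280\bar\alpha^2n\kappa/\eps^2$.
\item Compute $\tilde p$ by Lemma~\ref{lem:sketch} with parameter $B$. Let $\CL=\{0\}\cup\{a:\tilde p(a)\ge\zeta\}$ and
\[
E_{\mathrm{high}}=\sum_{a\in\CL\setminus\{0\}}\tilde p(a)^\alpha .
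\]
\item Draw an affine sample $\phi$ of width $R$, and let $E_{\mathrm{low}}=S_\phi\big(\ind_{\V\setminus\CL}\cdot\min(p,\eta)^\alpha\big)$.
\item Run Algorithm~\ref{alg:mid} with $\CL$, $\eta$ and $R$ to obtain $E_{\mathrm{mid}}$.
\item Return $E_{\mathrm{high}}+E_{\mathrm{mid}}+E_{\mathrm{low}}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:output}
Write $F=F_\alpha^*$, and define
\[
P=d^{1-\alpha}\kappa^{-(\alpha+1)},\qquad
P'=\begin{cases}d^{1-\alpha}\kappa^{-\alpha}&\text{if }\alpha\le1,\\[2pt]\sqrt{(F_2^*)^{\alpha-1}P}&\text{if }\alpha>1.\end{cases}
\]
With probability at least $0.85$, the output of Algorithm~\ref{alg:full} differs from $F$ by at most
\[
\frac{\eps F}4+\eps\sqrt{F\,(F+P+P')} .
\]
\end{lemma}

\begin{proof}
We may assume that step 1 does not apply. Condition on the event in~\eqref{eq:rough}, and let $\theta=\eps\zeta/(8\bar\alpha)$. Then $B\theta^2=\bar F\ge F_2$, so Lemma~\ref{lem:sketch} gives $\|\tilde p-p\|_\infty\le\theta$ except with probability $2^{-8n}$. Condition on this as well. The target splits as
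\[
F=\sum_{a\in\CL\setminus\{0\}}p(a)^\alpha+\Phi+\sum_{a\notin\CL}\min(p(a),\eta)^\alpha ,
\]
and we treat the three terms in turn.

For $a\in\CL\setminus\{0\}$, the ratio $p(a)/\tilde p(a)$ is within $\eps/(8\bar\alpha)$ of one. By Bernoulli's inequality, $(\tilde p(a)/p(a))^\alpha$ lies between $1-\eps/8$ and $(1-\eps/8)^{-1}$. So $E_{\mathrm{high}}$ has error at most $\eps F/4$.

For the last term, Lemma~\ref{lem:variance} shows that $E_{\mathrm{low}}$ is unbiased, with variance at most
\[
\frac dR\,\eta^\alpha F=\frac{\kappa}{R}\,PF\le\frac{\eps^2}{40}\,PF .
\]

For the middle term, we bound the two sums in Lemma~\ref{lem:mid}. On the support of $\xi$ we have $p>\eta$, so
\[
\frac1d\Big(\sum_a\xi(a)\Big)^2\le\frac{F^2}{d\eta}=\kappa F^2 .
\]
If $\alpha\le1$, the same inequality $p>\eta$ gives $\sum_a\xi(a)^2\le\eta^{\alpha-1}F=\kappa P'F$. If $\alpha>1$, we use instead that outside $\CL$,
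\[
p(a)\le\zeta+\theta\le2\zeta\le\sqrt{\frac{F_2^*}{\kappa d}},
\]
where the last step uses $\bar F\le3F_2\le12F_2^*$. Therefore
\[
\sum_a\xi(a)^2\le\Big(\frac{F_2^*}{\kappa d}\Big)^{(\alpha-1)/2}F=\kappa P'F .
\]
In both cases, the choice of $R$ yields
\[
\E\big[\ind_{\mathcal G}(E_{\mathrm{mid}}-\Phi)^2\big]\le\frac{\eps^2}{40}\,F\,(F+P').
\]

Let $e$ be the combined error of $E_{\mathrm{low}}$ and $E_{\mathrm{mid}}$. The two bounds give $\E[\ind_{\mathcal G}\,e^2]\le\frac{\eps^2}{20}F(F+P+P')$, and we apply Markov's inequality. The total failure probability is at most $\frac1{16}+2^{-8n}+n2^{-3n}+\frac1{20}<0.15$.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:full} runs in expected time $\tilde O(\kappa d/\eps^2)$.
\end{lemma}

\begin{proof}
If step 1 applies, it takes time $O(nd^2)$, which is within the bound. Otherwise, step 2 takes time $O(nd)$. Step 3 takes time $\tilde O(B)$ and produces a set $\CL$ of size $\tilde O(B)$. By Lemmas~\ref{lem:evaluate} and~\ref{lem:mid-time}, steps 4 and 5 take expected time $\tilde O(dR+B)$. Each of $d$, $B$ and $dR$ is $\tilde O(\kappa d/\eps^2)$.
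\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stop Algorithm~\ref{alg:full} if it exceeds twenty times the bound on its expected runtime. It still succeeds with probability at least $0.8$. It remains to choose $\kappa$.

To estimate $F_\alpha=1+F$, take $\kappa=\max(\eps^2,d^{-\gamma})$ and add one to the output. Lemma~\ref{lem:time} gives the claimed runtime. We show that $P,P'\lesssim F_\alpha$, using~\eqref{eq:lower}.
\begin{itemize}
\item If $\alpha\le1$, then $\kappa^{\alpha+1}\ge d^{-\alpha}$ and $\kappa\le1$. So $P'\le P\le d\le F_\alpha$.
\item If $\alpha>1$, then $\kappa^{\alpha+1}\ge1/d$, and so $P\le d^{2-\alpha}\lesssim F$.
\begin{itemize}
\item When $\alpha\le2$, we have $(F_2^*)^{\alpha-1}\le F_2\le F_\alpha$, and hence $P'\le\sqrt{F_\alpha P}\lesssim F_\alpha$.
\item When $\alpha\ge2$, inequality~\eqref{eq:holder} gives $P'\le\sqrt{d^{\alpha-2}FP}\le\sqrt F\le F_\alpha$.
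\end{itemize}
\end{itemize}
By Lemma~\ref{lem:output}, the error is $\lesssim\eps F_\alpha$.

To estimate $F$ itself when $\alpha\ge2$, take $\kappa=\max(\eps^2,d^{(\alpha-3)/(\alpha+1)})$. The runtime is $\tilde O(d+d^{2-4/(\alpha+1)}/\eps^2)$. Now $P\le d^{4-2\alpha}\le d^{2-\alpha}\lesssim F$, and~\eqref{eq:holder} gives
\[
P'\le\sqrt{d^{\alpha-2}FP}\le\sqrt{d^{2-\alpha}F}\lesssim F .
\]
So the error is $\lesssim\eps F$. In both cases, dividing $\eps$ by a constant depending on $\alpha$ completes the proof.
\end{proof}

\end{document}
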